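\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{\bf A short proof of the perturbation theorem\\ for $A_{T,S}^{(2)}$ on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du and Xue proved that, on Hilbert spaces, the outer inverse $A_{T,S}^{(2)}$ survives sufficiently small perturbations
of $T$, $S$ and $A$, and gave a representation and two norm bounds for the perturbed inverse. We prove their results in
full by writing that inverse down directly. The only tools are the Neumann series and the Pythagorean theorem. The
argument needs a weaker smallness condition than theirs and replaces their constant $(1+\sqrt5)/2$ by $\sqrt2$.
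\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are complex Hilbert spaces, $B(X,Y)$ is the space of bounded operators from $X$ to $Y$, and
$R(\cdot)$, $N(\cdot)$ stand for range and kernel. Given $A\in B(X,Y)$ and closed subspaces $T\subset X$, $S\subset Y$,
at most one $G\in B(Y,X)$ satisfies
\begin{equation}\label{def}
GAG=G,\qquad R(G)=T,\qquad N(G)=S.
\end{equation}
When there is one, it is written $A_{T,S}^{(2)}$, and $\kappa=\|A\|\|G\|$ is its condition number. The Moore--Penrose,
Drazin and group inverses are special cases (see \cite{BG}).

Perturbations of $A_{T,S}^{(2)}$ were studied for matrices in \cite{WW,ZW}, on Banach spaces in \cite{DXB}, and in Banach
algebras in \cite{CX}. Continuity and differentiability are treated in \cite{Bo}. For Hilbert spaces, Du and Xue
\cite[Theorems 3.4 and 3.6]{DX} replace $T,S,A$ by $T',S',\bar A=A+E$, where the gaps $t=\hat\delta(T,T')$,
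$s=\hat\delta(S,S')$ and the operator $E$ satisfy
\begin{equation}\label{old}
\max\{t,s\}<\frac1{(1+\kappa)^2},\qquad \|G\|\|E\|<\frac1{1+\kappa}.
\end{equation}
They show that $\bar A_{T',S'}^{(2)}$ exists, represent it, and bound its norm and its distance from $G$. Their proof
moves $T$, $S$ and $A$ in turn. As in \cite{DXB,CX}, existence comes from an estimate of $\hat\delta(AT,AT')$ and a
stability theorem for complemented subspaces. The bounds come from the theory of stable perturbations of
Moore--Penrose inverses, which is the source of the constant $(1+\sqrt5)/2$.

The proof below uses none of these three tools. It moves $T$, $S$ and $A$ together, and assumes only that
\begin{equation}\label{new}
\max\{t,s\}<1,\qquad \rho:=\|G\|\|E\|+\kappa(t+s)<1,
\end{equation}
which follows from (\ref{old}). We exhibit the perturbed inverse as an orthogonal projection followed by three
bijections, so that its range, its kernel and a bound for its norm can be read off. This is Proposition \ref{key}.
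Theorems \ref{T1} and \ref{T2} then recover all assertions of the two theorems of Du and Xue, including their
representations, with $\sqrt2$ in place of $(1+\sqrt5)/2$.

The separate ingredients are not new. Section 2 consists of standard facts, proved here for completeness. The compression
$P_{S^\perp}AP_T$ is classical (see \cite{BG}) and is also the starting point of \cite{DX}. When only one subspace moves,
our formula is that of \cite[Propositions 3.2 and 3.3]{DX}, where it is derived after existence has been established.
Splitting the error into three orthogonal pieces is Wedin's device for the Moore--Penrose inverse \cite{We}. The
simplification lies in observing that a two-sided version of the formula can be checked against (\ref{def}) directly,
and so gives existence and both bounds at once.

\section{Preliminaries}

Let $M,N$ be closed subspaces of a Hilbert space, with orthogonal projections $P_M,P_N$. Put
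$$
\delta(M,N)=\sup\{\operatorname{dist}(x,N): x\in M,\ \|x\|\le1\}=\|(I-P_N)P_M\|.
$$
The gap is $\hat\delta(M,N)=\max\{\delta(M,N),\delta(N,M)\}$. We need two of its properties (see \cite{Ka}).

\begin{lemma}\label{gap}
We have $\hat\delta(M,N)=\|P_M-P_N\|$. If this number is less than $1$, then $P_N$ maps $M$ bijectively onto $N$.
\end{lemma}
\begin{proof}
In $P_M-P_N=P_M(I-P_N)-(I-P_M)P_N$, the first term maps $N^\perp$ into $M$ and the second maps $N$ into $M^\perp$.
So $P_M-P_N$ is the orthogonal direct sum of two operators, whose norms are $\delta(M,N)$ and $\delta(N,M)$. This proves
the equality. Next,
$$
P_NP_M=P_N(I+P_M-P_N)=(I+P_N-P_M)P_M .
$$
If $\|P_M-P_N\|<1$, both factors in parentheses are invertible. Thus $P_NP_M$ has range $N$ and kernel $M^\perp$.
\end{proof}

If $G$ satisfies (\ref{def}), then
\begin{equation}\label{basic}
G=P_TG=GP_{S^\perp},\qquad\text{and}\qquad \kappa\ge1\ \text{ unless }\ G=0,
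\end{equation}
the latter because $\|G\|=\|GAG\|\le\kappa\|G\|$. If $H$ also satisfies (\ref{def}), then $GA$ is the identity on
$T=R(H)$ and $R(I-AH)\subset N(H)=N(G)$. Hence $H=GAH=G$, which is the uniqueness mentioned above.

The next statement is the Banach lemma for outer inverses (see Nashed and Chen \cite{NC}, and also
\cite[Lemma 3.5]{DX}).

\begin{lemma}\label{neu}
Let $B,D\in B(X,Y)$ and $G\in B(Y,X)$ satisfy $GBG=G$ and $\|G\|\|D\|\le r<1$. Then $Z=(I+GD)^{-1}G$ has the same range
and kernel as $G$, and
$$
Z(B+D)Z=Z,\qquad \|Z\|\le\frac{\|G\|}{1-r},\qquad \|Z-G\|\le\frac{r\|G\|}{1-r}.
$$
\end{lemma}
\begin{proof}
The Neumann series gives
$$
Z=(I+GD)^{-1}G=\sum_{n\ge0}(-GD)^nG=G(I+DG)^{-1},
$$
from which the kernel, the two bounds and the range are immediate. Now multiply $G(B+D)G=(I+GD)G$ by $(I+GD)^{-1}$ on the
left and by $(I+DG)^{-1}$ on the right.
\end{proof}

\section{Main result}

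In this section $A,\ \bar A=A+E\in B(X,Y)$, the subspaces $T,T'\subset X$ and $S,S'\subset Y$ are closed, and
$G=A_{T,S}^{(2)}$ is assumed to exist. We keep $\kappa,t,s,\rho$ from Section 1 and write
$$
P=P_T,\qquad P'=P_{T'},\qquad Q=P_{S^\perp},\qquad Q'=P_{S'^\perp}.
$$
By Lemma \ref{gap}, $\|P'-P\|=t$ and $\|Q'-Q\|=s$. Existence and the bounds are all contained in the following proposition.

\begin{proposition}\label{key}
Assume $(\ref{new})$ and put $D=Q'\bar AP'-QAP$. Then $\bar A_{T',S'}^{(2)}$ exists, and
\begin{enumerate}
\item[$(1)$] $\bar A_{T',S'}^{(2)}=P'(I+GD)^{-1}GQ'$;
\item[$(2)$] $\|\bar A_{T',S'}^{(2)}\|\le\dfrac{\|G\|}{1-\rho}$;
\item[$(3)$] $\|\bar A_{T',S'}^{(2)}-G\|\le\|G\|\sqrt{\dfrac{\rho^2}{(1-\rho)^2}+t^2+s^2}
\le\|G\|\,\dfrac{\|G\|\|E\|+\sqrt2\,\kappa(t+s)}{1-\rho}$.
\end{enumerate}
\end{proposition}
\begin{proof}
From $D=Q'EP'+Q'A(P'-P)+(Q'-Q)AP$ we get $\|G\|\|D\|\le\rho$, and $G(QAP)G=G$ by (\ref{basic}). So Lemma \ref{neu}
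applies with $B=QAP$ and $r=\rho$. Let $Z=(I+GD)^{-1}G$ and $G'=P'ZQ'$. Then
$$
G'\bar AG'=P'Z(Q'\bar AP')ZQ'=P'ZQ'=G'.
$$
Since $Z$ has range $T$ and kernel $S$, it maps $S^\perp$ bijectively onto $T$, and $Z=ZQ$. Thus $G'$ is the composition
$$
Y\xrightarrow{\ Q'\ }S'^\perp\xrightarrow{\ Q\ }S^\perp\xrightarrow{\ Z\ }T\xrightarrow{\ P'\ }T'.
$$
The first map is onto with kernel $S'$. The other three are bijective, the second and fourth by Lemma \ref{gap}. Hence
$R(G')=T'$ and $N(G')=S'$. This proves existence and (1), and (2) follows from $\|G'\|\le\|Z\|$.

For (3), write
$$
G'-G=P'\big[(Z-G)Q'-G(I-Q')\big]-(I-P')G .
$$
By (\ref{basic}), $G(I-Q')=G(Q-Q')$ and $(I-P')G=(P-P')G$, so these operators have norms at most $s\|G\|$ and $t\|G\|$.
For a unit vector $y\in Y$, the Pythagorean theorem and the Cauchy--Schwarz inequality in $\mathbb R^2$ give
\begin{align*}
\|(G'-G)y\|^2&\le\big(\|Z-G\|\|Q'y\|+s\|G\|\|(I-Q')y\|\big)^2+t^2\|G\|^2\\
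&\le\|Z-G\|^2+(s^2+t^2)\|G\|^2 .
\end{align*}
As $\|Z-G\|\le\rho\|G\|/(1-\rho)$, the first inequality in (3) follows. The second is trivial if $G=0$. Otherwise
$\kappa\ge1$, so $\sigma=\kappa(t+s)$ satisfies $t^2+s^2\le\sigma^2/(1-\rho)^2$, and it remains to note that
$$
\rho^2+\sigma^2=(\|G\|\|E\|+\sigma)^2+\sigma^2\le(\|G\|\|E\|+\sqrt2\,\sigma)^2 .
$$
\end{proof}

Since $\sqrt2<(1+\sqrt5)/2$, the next theorem contains the main result of Du and Xue \cite[Theorem 3.4]{DX}. Only their
form of the representation is left to be checked.

\begin{theorem}\label{T1}
Suppose that $\max\{t,s\}<(1+\kappa)^{-2}$ or, more generally, that $\max\{t,s\}<1$ and $\kappa(t+s)<1$. Then
$A_{T',S'}^{(2)}$ exists and, with $W=I+GQA(P'-P)$,
\begin{enumerate}
\item[$(1)$] $A_{T',S'}^{(2)}=P'\big[I+P'W^{-1}G(QQ'-Q)AP'\big]^{-1}P'W^{-1}GQQ'$;
\item[$(2)$] $\|A_{T',S'}^{(2)}\|\le\dfrac{\|G\|}{1-\|G\|\|A\|(t+s)}$;
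\item[$(3)$] $\|A_{T',S'}^{(2)}-G\|\le\sqrt2\,\dfrac{\|G\|^2\|A\|(t+s)}{1-\|G\|\|A\|(t+s)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first hypothesis implies the second because $2\kappa<(1+\kappa)^2$. Existence, (2) and (3) are Proposition \ref{key}
with $E=0$. For (1), apply that proposition to the change from $(T,S)$ to $(T',S)$. It gives
$$
G_1:=A_{T',S}^{(2)}=P'W^{-1}GQ,\qquad \|G_1\|\|A\|s\le\frac{\kappa s}{1-\kappa t}<1 .
$$
It therefore applies to the change from $(T',S)$ to $(T',S')$ as well, and gives
$$
A_{T',S'}^{(2)}=P'\big[I+G_1(Q'-Q)AP'\big]^{-1}G_1Q',
$$
which is (1).
\end{proof}

Finally we let the operator move too. This gives \cite[Theorem 3.6]{DX}, whose representation is (1) below with $G_2$
written out.

\begin{theorem}\label{T2}
Suppose that $(\ref{old})$ or, more generally, $(\ref{new})$ holds. Let $G_2$ be the right-hand side of
Theorem $\ref{T1}\,(1)$. Then $\bar A_{T',S'}^{(2)}$ exists, and
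\begin{enumerate}
\item[$(1)$] $\bar A_{T',S'}^{(2)}=(I+G_2E)^{-1}G_2$;
\item[$(2)$] $\|\bar A_{T',S'}^{(2)}\|\le\dfrac{\|G\|}{1-\|G\|\big[\|E\|+\|A\|(t+s)\big]}$;
\item[$(3)$] $\|\bar A_{T',S'}^{(2)}-G\|\le
\dfrac{\|G\|^2\big[\|E\|+\sqrt2\,\|A\|(t+s)\big]}{1-\|G\|\big[\|E\|+\|A\|(t+s)\big]}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{basic}), $\kappa\le\kappa^2$. So (\ref{old}) gives $\max\{t,s\}<1$ and
$$
\rho<\frac1{1+\kappa}+\frac{2\kappa}{(1+\kappa)^2}=\frac{1+3\kappa}{(1+\kappa)^2}\le1,
$$
which is (\ref{new}). Existence, (2) and (3) are now Proposition \ref{key}. By Theorem \ref{T1}, $G_2=A_{T',S'}^{(2)}$ and
$\|G_2\|\|E\|\le\|G\|\|E\|/(1-\kappa(t+s))<1$. Hence (1) follows from Lemma \ref{neu}, applied to $G_2$ with $B=A$
and $D=E$.
\end{proof}

\begin{remark}
The condition $\rho<1$ cannot be relaxed to $\rho\le1$. Take $A=I$ on $\mathbb C^2$, $E=0$, $S=S'=T'=\mathbb C(1,0)$ and
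$T=\mathbb C(\cos\alpha,\sin\alpha)$ with $0<\alpha<\pi/2$. Then $G(x,y)=(y\cot\alpha,y)$, so $\kappa=1/\sin\alpha$,
$t=\sin\alpha$, $s=0$ and $\rho=1$. Here $A_{T',S'}^{(2)}$ does not exist, since the range and kernel of an idempotent
cannot be the same line. We do not claim that the constant $\sqrt2$ is optimal.
\end{remark}

\end{document}
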